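\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbf E}
\renewcommand{\Pr}{\mathbf P}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\OH}{\mathrm O}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Mc}{\mathcal M}
\newcommand{\STEP}[1]{\medskip\noindent(\textbf{STEP #1})}

\title{Tractable Learning of Average Reward POMDPs\\ with Minimax Regret $T^{1-\Theta(1/S)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Average-reward Markov decision processes can be learned in polynomial time with minimax optimal regret, assuming only that the bias function has bounded span. When the state is hidden, the known regret rates also require observability or mixing conditions. We study the problem without these conditions. For partially observable MDPs with $S$ hidden states, we give an algorithm with regret $T^{1-1/(7S+13)}$, up to a factor polynomial in the span and in the size of the model. It learns from a single trajectory and is given neither $S$ nor the span. Its running time, planning included, is a polynomial in $T$ of absolute degree.

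The exponent is optimal up to the constant in front of $S$: every algorithm has worst-case regret of order at least $T^{1-1/(S-3)}$, already with three actions and $\OH(\log T)$ observations. The upper bound extends to all environments of predictive rank $d$. For these, we prove a lower bound $T^{1-3/d}$ with four actions and two observations. The main tool is an inequality which, with no condition number, controls every history of length $L$ by the histories shorter than $2d$, at a cost of order $L^d$.
\end{abstract}

\section{Introduction}

In reinforcement learning, an agent collects rewards in a system that it discovers while acting. In the average-reward model the system is never restarted. The agent is judged by its \emph{regret}, the shortfall of its total reward after $T$ steps with respect to the optimal long-run rate. For Markov decision processes (MDPs) with $S$ states and $A$ actions, the line of work opened by \cite{jaksch} has determined the minimax regret. Boone and Zhang \cite{boone} reach the optimal order $\widetilde\OH(\sqrt{\spn(h^*)SAT})$ in polynomial time, without knowing the span $\spn(h^*)$ of the optimal bias.

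This paper considers the same problem when the state is hidden. The environment is a partially observable MDP (POMDP) with $S$ hidden states, $A$ actions and $Z$ observations, and $h^*$ is a function of the belief. The published regret rates for this model assume much more than a bounded span, typically that transition probabilities are positive and that observation matrices have full rank.

Without such conditions, two behaviors are plausible. The model has finitely many parameters, so the regret might still be of order $\sqrt T$, with a factor such as $(AZ)^{\OH(S)}$ to pay for combination locks. Or one might have to search the parameter space, and the exponent of $T$ would then deteriorate with the number $S^2AZ$ of parameters. In the spirit of \cite{boone}, we look for a method with three properties:
\begin{itemize}
\item[(1)] its regret has the right exponent in $T$, under a bounded span alone;
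\item[(2)] it runs in polynomial time, with no planning oracle;
\item[(3)] it is given neither the number of hidden states nor the span.
\end{itemize}
\begin{center}
\textbf{\emph{What is the minimax regret when the state is hidden,\\ and can a tractable algorithm reach it without prior knowledge?}}
\end{center}

\paragraph{Contributions.}
Neither of the two behaviors is the true one. The exponent tends to $1$, at a speed that is set by the number of hidden states alone.

\begin{theorem}[Informal]
There is an algorithm, running in time $T^{\OH(1)}$, whose expected regret on every POMDP with $S$ hidden states and $\spn(h^*)\le c$ is
\[
\OH\Big((c+S)S^2AZ^2\;T^{1-\frac1{7S+13}}\Big).
\]
Conversely, for $S\ge6$ and large $T$, every algorithm has expected regret $\Omega\big(S^{-1}T^{1-\frac1{S-3}}\big)$ on some POMDP with $S$ hidden states, bounded span, $A=3$ and $Z=\OH(\log T)$.
\end{theorem}

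In particular, no regret bound of the form $f(S,A)\,2^{\mathrm o(Z)}\sqrt T$ can hold, whatever the function $f$.

The upper bound (Theorem~\ref{thm:main}) only uses linear structure. It holds with $S$ replaced by the \emph{rank} $d$ of the environment, which is the dimension of its predictive state representation (PSR) \cite{littman}. In that class the lower bound needs no growing alphabet. For fixed $d\ge7$, $A\ge4$ and $Z\ge2$, the minimax regret lies between $T^{1-3/d}$ and $T^{1-1/(6d+11)}$ as $T\to\infty$ (Theorems~\ref{thm:main} and~\ref{thm:rank}).

Two limits should be stated. We determine the distance from the exponent to $1$ only up to an absolute factor. And our lower bounds do not cover POMDPs in which $S$, $A$ and $Z$ are all fixed while $T\to\infty$.

\paragraph{Related works.}
For MDPs, the lower-order terms of \cite{boone} were much reduced by \cite{zamir}. For average-reward POMDPs, Even-Dar, Kakade and Mansour \cite{ekm-reset} learn without resets in a time that is exponential in the planning horizon. Polynomial rates came with additional assumptions. Spectral methods give regret $\sqrt T$ against memoryless policies \cite{azizz}. Against the optimal policy, the known rates are $T^{2/3}$ \cite{xiong,jafarnia} and $\sqrt T$ \cite{russo-a,russo-b}, under the conditions listed in Table~\ref{table}. Markovian bandits with hidden states are studied in \cite{hira}, against policies that play a single arm.

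In the episodic setting, revealing POMDPs and well-conditioned PSRs have polynomial sample complexity \cite{liu,zhan}. Combination locks force a cost that is exponential in the number of states \cite{kal}, and a lower bound of order $T^{2/3}$ is known for multi-step revealing models \cite{chen}. Low-rank sequence models can be learned without a condition number if arbitrary conditional queries are allowed \cite{moitra}.

The closest earlier work is that of Sekhari et al.\ \cite{sekhari}, on episodic low-rank MDPs with a given class of memoryless policies. They extrapolate the rewards of each policy with the Cayley--Hamilton theorem, and obtain bounds of order $L^{\Theta(d)}$ for horizon $L$. Their argument concerns the powers of one matrix. History-dependent policies lead to adaptive products of many matrices, and Proposition~\ref{prop:short} handles these. It is a quantitative form of the classical fact that short words span the state space of a weighted automaton \cite{schutz}. Our POMDP lower bound adapts the lock of \cite{sekhari}, which was designed for very large observation spaces.

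\begin{table}[t]
\centering\small
\caption{Regret against the optimal policy in average-reward problems. Only the dependence on $T$ is shown, up to logarithms.}\label{table}
\medskip
\begin{tabular}{llll}
\toprule
\textbf{Method} & \textbf{Regret} & \textbf{Planning} & \textbf{Requirements}\\
\midrule
\texttt{PMEVI-DT} \cite{boone} & $T^{1/2}$ & polynomial & observed state\\
\texttt{SEEU} \cite{xiong} & $T^{2/3}$ & oracle & positivity, full rank\\
\texttt{PSRL-POMDP} \cite{jafarnia} & $T^{2/3}$ (Bayesian) & oracle & known sensor, consistent estimator\\
\texttt{AOAS-UCRL} \cite{russo-a} & $T^{1/2}$ & oracle & positivity, known full-rank sensor\\
Spectral UCRL \cite{russo-b} & $T^{1/2}$ & oracle & positivity, full rank\\
\texttt{PLC-MS} (\textbf{this work}) & $T^{1-1/(7d+13)}$ & polynomial & rank $d$ ($d\le S$)\\
\midrule
\textbf{Lower bound}, POMDPs & $T^{1-1/(S-3)}$ & -- & $A=3$, $Z=\OH(\log T)$\\
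\textbf{Lower bound}, rank $d$ & $T^{1-3/d}$ & -- & $A=4$, $Z=2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

Fix a set $\mathcal A$ of $A\ge2$ actions and a set $\mathcal Z=\{1,\dots,Z\}$ of $Z\ge2$ observations. A \emph{letter} is a pair $(a,z)$. A \emph{word} is a finite sequence of letters, and $\varnothing$ is the empty word. At time $t$ the agent plays $A_t$, observes $Z_t$ and receives $R_t=r(A_t,Z_t)\in[0,1]$. A random reward with finitely many values is treated as part of the observation.

\paragraph{Environments of finite rank.}
A \emph{process} is a map $b$ from words to $[0,1]$ such that $b(\varnothing)=1$ and $\sum_z b(w(a,z))=b(w)$ for all $w$ and $a$. The number $b(w)$ is the probability of the observations of $w$ when the actions of $w$ are played. The environment is a process $p$.

For a function $v$ on words, let $v^u(w):=v(uw)$. The \emph{state} after a history $u$ with $p(u)>0$ is the process $p^u/p(u)$. We write $\Vc$ for the linear span of the states and $\Bc$ for their convex hull. The \emph{rank} of the environment is $\dim\Vc$.

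The space $\Vc$ is stable under the shifts $v\mapsto v^u$. We equip it with the norm $\|v\|:=\inf\{\sum_i|c_i|: v=\sum_ic_ib_i,\ b_i\text{ states}\}$. For a state $b$ and a letter $x$, the function $b^x$ is $b(x)$ times a state. Therefore
\begin{equation}\label{eq:contract}
\sum\nolimits_z\|v^{(a,z)}\|\le\|v\|\qquad\text{for all }v\in\Vc,\ a\in\mathcal A .
\end{equation}
In particular, $\|b^w\|\le1$ for all $b\in\Bc$ and all words $w$.

A POMDP is given by an initial distribution $\mu$ on $S$ hidden states and by matrices $M_{(a,z)}(s,s')=\Pr(s',z\mid s,a)$. It defines the process $p(x_1\cdots x_n)=\mu M_{x_1}\cdots M_{x_n}\mathbf 1$, whose rank is at most $S$.

\paragraph{Plans.}
A \emph{plan} is a finite decision tree. It is either $\mathsf{stop}$, of depth $0$, or a tuple $\pi=(a;\pi_1,\dots,\pi_Z)$, which plays $a$ and then follows $\pi_z$ if $z$ is observed. Its \emph{value} is the linear form on $\Vc$ defined by $V^{\mathsf{stop}}=0$ and
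\[
V^\pi(v):=\sum\nolimits_z\Big(r(a,z)\,v((a,z))+V^{\pi_z}(v^{(a,z)})\Big).
\]
For a process $b$, this is the expected total reward of $\pi$. Hence $0\le V^\pi(b^u)\le L\,b(u)$ if $\pi$ has depth at most $L$. Let $V_L^*(b)$ be the largest value of such a plan. Let $U_n(\pi)$ be the set of words of length $n$ whose actions are those prescribed by $\pi$.

\paragraph{Reinforcement learning.}
We denote by $\Mc_{d,c}$ the class of environments of rank at most $d$ for which there is a number $g^*$, the \emph{optimal gain}, such that
\begin{equation}\label{eq:span}
|V_n^*(b)-ng^*|\le c\qquad\text{for all }n\ge1,\ b\in\Bc .
\end{equation}
This is the usual span condition. If the Bellman equation of a POMDP has a solution $(g^*,h^*)$ on the belief simplex with $\spn(h^*)\le c$, then iterating the equation $n$ times gives \eqref{eq:span}, so the POMDP is in $\Mc_{S,c}$. The learner knows $\mathcal A$, $\mathcal Z$ and $T$, and follows a single trajectory. Its regret is
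\[
\Reg(T):=Tg^*-\sum\nolimits_{t=0}^{T-1}R_t .
\]

\section{Algorithm \texttt{PLC-MS}}

The algorithm does not estimate a model. Its subroutine, \textbf{P}lan \textbf{L}ibrary \textbf{C}losure (\texttt{PLC}), takes a rank $d\ge1$ and a depth $L\ge2$. It keeps a library of plans and measures their values by running them. It enlarges the library until no combination of two of its plans gives anything new. A model selection layer (\texttt{MS}) then removes the need to know $d$.

The design borrows the closedness test of \cite{angluin}, the backward construction of policies of \cite{psdp}, and the incremental sums of \cite{pruning}. The observation that the cost of planning is governed by the rank is due to \cite{ekm-plan}.

\subsection{Short prefixes control long histories}

To choose a plan, one must compare its possible continuations after every history of length up to $L$. There are exponentially many such histories, and most of them cannot be reproduced at will. The next result reduces the comparison to short histories. It is proved in Appendix~\ref{app:short}.

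\begin{proposition}\label{prop:short}
Assume that the rank is at most $d$, and let $\Lambda:=(36d^5Z^2L)^d$. For every $b\in\Bc$ there are weights $\rho_b(u)\ge0$, indexed by words, such that:
\begin{itemize}
\item[(1)] $|\phi(b^u)|\le\rho_b(u)\max_{|w|<2d}|\phi(b^w)|$ for every word $u$ and every linear form $\phi$ on $\Vc$;
\item[(2)] $\sum_{u\in U_n(\pi)}\rho_b(u)\le\Lambda$ for every plan $\pi$ and every $n\le L$.
\end{itemize}
\end{proposition}

The constant $\Lambda$ is polynomial in $L$, and it depends on the environment only through its rank. The parameters of \texttt{PLC}$(d,L)$ are set accordingly:
\begin{gather*}
\delta:=\frac1{ZL^2},\qquad \eta:=\frac1{9ZL\Lambda},\qquad
N:=2LAZ\Big(1+\frac{4d}\delta\Big)^d\Big\lceil1+d\log_2\frac L\eta\Big\rceil,\\
P:=2N(AZ)^{2d},\qquad K:=LN,\qquad B:=\big\lceil3L^3P\eta^{-2}\ln(2LKP)\big\rceil .
\end{gather*}
A run has $K$ episodes, an episode has $B$ blocks, and a block has $L+2d$ steps. A run therefore lasts $n(d,L):=KB(L+2d)$ steps.

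\subsection{The library and its measurement}

The subroutine keeps a list $\Pi(n,a,k)$ for each $1\le n\le L$, $a\in\mathcal A$ and $0\le k\le Z$. The plans of this list have depth at most $n$, start with $a$, and stop if the first observation exceeds $k$. Initially the list only holds $(a;\mathsf{stop},\dots,\mathsf{stop})$. We set
\[
\Pi(0):=\{\mathsf{stop}\},\qquad \Pi(n):=\bigcup\nolimits_a\Pi(n,a,Z).
\]
The \emph{library} $\Pi$ consists of $\mathsf{stop}$ and of all listed plans. It never holds more than $N$ plans.

A \emph{probe} is a pair $(\pi,w)$ with $\pi\in\Pi$ and $|w|\le2d$, so there are at most $P$ probes. To execute it, play the actions of $w$, then run $\pi$ if the observations were those of $w$. In each block, every probe is selected with probability $1/(LP)$.

Let $X_j(\pi,w)$ be $LP$ times the reward collected by $\pi$ if $(\pi,w)$ is selected in block $j$ and the observations match, and let it be $0$ otherwise. If $b_j$ is the state at the start of the block, then
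\begin{equation}\label{eq:unbiased}
\E[X_j(\pi,w)\mid\text{past}]=V^\pi(b_j^w),\qquad 0\le X_j(\pi,w)\le L^2P .
\end{equation}
At the end of an episode we form $\widehat V(\pi,w):=\frac1B\sum_jX_j(\pi,w)$. By linearity, this estimates $V^\pi(\bar b^w)$, where $\bar b:=\frac1B\sum_jb_j\in\Bc$ is the \emph{average state} of the episode. This is why no reset is needed.

\subsection{The closure test}

Let $k\ge1$. A \emph{candidate} for the list $\Pi(n,a,k)$ is built from $\pi\in\Pi(n,a,k-1)$ and $\pi'\in\Pi(n-1)$, by making $\pi'$ the continuation of $\pi$ after the observation $k$. We denote it by $\pi\oplus\pi'$. Its value is $V^\pi(v)+V^{\pi'}(v^{(a,k)})$, so for $|w|<2d$ we set
\[
\widehat V(\pi\oplus\pi',w):=\widehat V(\pi,w)+\widehat V(\pi',w(a,k)).
\]

\begin{definition}[Redundancy]
A candidate $\gamma$ for a list is \emph{redundant} if there are a plan $\gamma'$ in that list and coefficients $(c_\sigma)_{\sigma\in\Pi}$ with $\sum_\sigma|c_\sigma|\le\delta$ such that
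\begin{equation}\label{eq:test}
\Big|\widehat V(\gamma,w)-\widehat V(\gamma',w)-\sum\nolimits_\sigma c_\sigma\widehat V(\sigma,w)\Big|\le5\eta\qquad\text{for all }|w|<2d .
\end{equation}
An episode is \emph{closed} if all candidates for all lists are redundant at its end.
\end{definition}

For each $\gamma'$, the test is a linear program. The coefficients $c_\sigma$ matter. Without them, plans would be separated at resolution $\eta\approx L^{-d}$, and the packing bound on the library would be of order $L^{d^2}$. With them, plans are separated at resolution $\delta$ in the geometry of the library itself.

\medskip
\noindent\rule{\linewidth}{1pt}\\
\textbf{Algorithm 1:} \texttt{PLC}$(d,L)$. Initialize the lists, then repeat the following episode $K$ times.
\begin{enumerate}
\item Set $\omega(\pi)\gets1$ for all $\pi\in\Pi(L)$.
\item For each block $j=1,\dots,B$:
\begin{enumerate}
\item Select each probe with probability $1/(LP)$, at most one in all, and execute it. If none is selected, run a plan of $\Pi(L)$ drawn proportionally to $\omega$.
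\item Complete the block to $L+2d$ steps with arbitrary actions.
\item Update $\omega(\pi)\gets\omega(\pi)\big(1+X_j(\pi,\varnothing)/(L^3P)\big)$ for all $\pi\in\Pi(L)$.
\end{enumerate}
\item If some candidate is not redundant and $|\Pi|<N$, add one such candidate to its list.
\end{enumerate}
\noindent\rule{\linewidth}{1pt}\\
\textbf{Algorithm 2:} \texttt{PLC-MS}$(T)$. Let $W:=\lceil T^{6/7}\rceil$ and $D:=\lceil\log_2T\rceil$.
\begin{enumerate}
\item For each $d\le D$, let $L_d$ be the largest $L\ge2$ such that $L\cdot n(d,L)\le W$.
\item To \emph{play the guess $d$} for $W$ steps, perform as many fresh runs of \texttt{PLC}$(d,L_d)$ as fit. Use arbitrary actions for the remaining steps, and for all the steps if $L_d$ does not exist.
\item Split time into windows of $W$ steps. Choose the guess of each complete window with \texttt{EXP3} (Lemma~\ref{lem:exp3}), whose gain is the mean reward of the window.
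\end{enumerate}
\noindent\rule{\linewidth}{1pt}

\section{Regret guarantees}

Running times count arithmetic operations and random draws. For this purpose only, rewards are taken to be rationals with $\OH(\log T)$ bits.

\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $C$ such that, for all $d\ge1$, $c\ge0$, $T\ge3$ and every environment in $\Mc_{d,c}$, \texttt{\upshape PLC-MS} runs in time $\OH(T^C)$ and satisfies
\[
\E[\Reg(T)]\le C(c+d)\,d^2AZ^2\;T^{1-\frac1{7d+13}} .
\]
If $d$ is known, playing the guess $d$ with $W=T$ gives the same bound with exponent $1-\frac1{6d+11}$.
\end{theorem}

The proof rests on five lemmas, established in Appendix~\ref{app:regret}. They concern one run of \texttt{PLC}$(d,L)$ in an environment of rank at most $d$, and they hold conditionally on any history that precedes the run. Call an episode \emph{accurate} if $|\widehat V(\pi,w)-V^\pi(\bar b^w)|\le\eta$ for all its probes.

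\begin{lemma}[Estimation error]\label{lem:accurate}
With probability at least $1-1/L$, all episodes are accurate.
\end{lemma}

\begin{lemma}[Planning error]\label{lem:closed}
In an accurate and closed episode, $\max_{\pi\in\Pi(L)}V^\pi(\bar b)\ge V_L^*(\bar b)-2$.
\end{lemma}

\begin{lemma}[Number of additions]\label{lem:count}
If all episodes are accurate, then at most $N$ of them are not closed.
\end{lemma}

\begin{lemma}[Selection error]\label{lem:select}
The expected reward per block of an episode is at least $(1-\frac1L)\,\E\big[\max_{\pi\in\Pi(L)}\widehat V(\pi,\varnothing)\big]-2$.
\end{lemma}

\begin{lemma}[Length and complexity]\label{lem:length}
We have $n(d,L)\le(C_0d^2AZ^2L)^{6d+10}$ for an absolute constant $C_0\ge1$. A run takes time $n(d,L)^{\OH(1)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $y:=\max(0,Lg^*-c-3)$, so that $y\le L$. By Lemma~\ref{lem:closed} and \eqref{eq:span}, an accurate and closed episode satisfies $\max_{\pi\in\Pi(L)}\widehat V(\pi,\varnothing)\ge y$. In any other episode this maximum is non-negative. By Lemmas~\ref{lem:accurate} and~\ref{lem:count}, and because $K=LN$, the expected fraction of accurate and closed episodes is at least $(1-1/L)^2$. By Lemma~\ref{lem:select}, the expected reward per block of the run is then at least
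\[
(1-1/L)^3y-2\ge Lg^*-c-8 .
\]
A block has $L+2d$ steps and $g^*\le1$. So the expected regret per step of a run is at most $(c+2d+8)/L$.

Let $x:=W^{1/(6d+11)}/(C_0d^2AZ^2)$, and note that $W^{1/(6d+11)}\ge T^{1/(7d+13)}$. If $x<2$, the claimed bound exceeds $T$ once $C\ge2C_0$, and there is nothing to prove. Otherwise $d\le D$, and Lemma~\ref{lem:length} gives $L_d\ge\lfloor x\rfloor\ge x/2$. When the guess $d$ is played, at most $W/L_d$ steps of the window lie outside complete runs. Whatever the past, the expected regret of such a window is therefore at most $2W(c+2d+9)/x$.

With $W=T$, this argument proves the claim for known $d$. For \texttt{PLC-MS}, Lemma~\ref{lem:exp3} gives
\[
\E[\Reg(T)]\le\frac{2T(c+2d+9)}x+\sqrt{2TWD\ln D}+W .
\]
The last two terms are $\OH(T^{13/14}\log T)$, hence $\OH(T^{1-1/20})$, and $7d+13\ge20$. Every run has length at most $T$, so the time bound follows from Lemma~\ref{lem:length}.
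\end{proof}

\section{Regret lower bounds}

Both lower bounds apply to all algorithms, including those that know $S$, $d$ and $c$ and have unlimited computing time.

\begin{theorem}[POMDPs]\label{thm:pomdp}
Let $S\ge6$, $A\ge3$ and $Z\ge2\lceil8\ln(8T)\rceil$. For every algorithm there is a POMDP in $\Mc_{S,1}$, with at most $S$ hidden states, on which
\[
\E[\Reg(T)]\ge\frac{T^{1-1/(S-3)}}{1000\,S}-\sqrt T .
\]
\end{theorem}

\begin{theorem}[Fixed alphabets]\label{thm:rank}
Let $d\ge4$, $A\ge4$ and $Z\ge2$. For every algorithm and every $T$, there is an environment in $\Mc_{d,1}$ on which
\[
\E[\Reg(T)]\ge\frac{T^{1-3/d}}{34\,d^3}-\sqrt T .
\]
\end{theorem}

A classical combination lock has stages that each hide one action \cite{kal}. It affects the constant in the regret, but not the exponent. In the locks used here, a stage takes about $1/\beta$ steps to cross, and a secret key must be used throughout the crossing. An agent who knows the key pays the \emph{sum} of these delays, so its advantage per step is of order $\beta$. For an agent who does not, the information per attempt is a \emph{product} over the stages, of order $\beta^{\Theta(d)}$. Taking $\beta=T^{-\Theta(1/d)}$ hides the key during the whole run.

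In Theorem~\ref{thm:pomdp} the key is the list of answers to $\OH(\log T)$ questions. In Theorem~\ref{thm:rank} it is a list of rotation angles, which allows a fixed alphabet. The proofs are in Appendix~\ref{app:lower}.

\appendix

\section{Analysis of short prefixes}\label{app:short}

\subsection{Growth of shifts in an arbitrary norm}

The shifts are non-expansive for $\|\cdot\|$. We show that they grow polynomially in any other norm, with a constant that does not depend on how far apart the two norms are. Rescaling along the axes of two ellipsoids is a device from the theory of the joint spectral radius \cite{bochi}; see \cite{epperlein} for related growth estimates.

\begin{lemma}\label{lem:norms}
Let $\Wc\subseteq\Vc$ be a shift-stable subspace of dimension $m\le d$, and let $\kappa\ge1$. Let $\rho$ be a norm on $\Wc$ such that $\sum_z\rho(v^{(a,z)})\le\kappa\rho(v)$ for all $v\in\Wc$ and $a\in\mathcal A$. Then, for all $n\ge1$, all plans $\pi$ and all $v\in\Wc$,
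\[
\sum\nolimits_{u\in U_n(\pi)}\rho(v^u)\le3d^2(2d^2\kappa n)^{d-1}\rho(v)\le(3d^2\kappa n)^d\rho(v).
\]
\end{lemma}

\begin{proof}
We build a third norm $\nu$, close to $\rho$, for which the shifts are almost non-expansive.

\STEP{1} Apply John's theorem (Lemma~\ref{lem:john}) to both norms, and diagonalize the two quadratic forms simultaneously. This gives coordinates $v_1,\dots,v_m$ on $\Wc$ and numbers $0<\sigma_1\le\dots\le\sigma_m$ such that
\[
|v|\le\rho(v)\le\sqrt d\,|v|,\qquad |v|_\sigma\le\|v\|\le\sqrt d\,|v|_\sigma,
\]
where $|v|^2:=\sum_iv_i^2$ and $|v|_\sigma^2:=\sum_i\sigma_i^2v_i^2$.

Let $Q:=2d^2\kappa n$. We cap the ratios of consecutive $\sigma_i$ at $Q$, by setting
\[
\tau_1:=1,\qquad\tau_{i+1}:=\tau_i\min(Q,\sigma_{i+1}/\sigma_i),\qquad\alpha_i:=\tau_i/\sigma_i .
\]
Then $1=\tau_1\le\dots\le\tau_m\le Q^{d-1}$. Call $i$ a \emph{cut} if $i=m$ or $\sigma_{i+1}>Q\sigma_i$. The sequence $(\alpha_i)$ is non-increasing, and $\alpha_{i+1}=\alpha_i$ unless $i$ is a cut.

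Write $v=v_{\le i}+v_{>i}$ for the splitting of coordinates at $i$, and let $\Wc_i:=\{v:v_{\le i}=0\}$. The seminorm $q_i(v):=\min_{y\in\Wc_i}\|v-y\|$ satisfies
\begin{equation}\label{eq:quotient}
|v_{\le i}|_\sigma\le q_i(v)\le\sqrt d\,|v_{\le i}|_\sigma .
\end{equation}
Define $\nu:=\sum_{i\text{ cut}}\alpha_iq_i$ and $|v|_\tau^2:=\sum_j\tau_j^2v_j^2$. For $j\le i$ we have $\alpha_i\sigma_j\le\tau_j$, with equality if $i$ is the first cut that is at least $j$. With \eqref{eq:quotient}, this gives
\begin{equation}\label{eq:nu}
|v|_\tau\le\nu(v)\le d^{3/2}|v|_\tau .
\end{equation}

\STEP{2} Fix $v\in\Wc$, an action $a$ and a cut $i<m$. Write $v=x+y$ with $y\in\Wc_i$ and $\|x\|=q_i(v)$. Then $y=v_{>i}-x_{>i}$. Since $\tau_{i+1}=Q\tau_i$ and $\sigma_{i+1}>Q\sigma_i$,
\[
\tau_i|y|\le\tau_i\Big(\frac{|v|_\tau}{\tau_{i+1}}+\frac{|x|_\sigma}{\sigma_{i+1}}\Big)
\le\frac{|v|_\tau+\alpha_iq_i(v)}Q\le\frac{2\nu(v)}Q .
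\]
For the part $x$, inequality \eqref{eq:contract} gives $\sum_zq_i(x^{(a,z)})\le\|x\|=q_i(v)$. For the part $y$, inequality \eqref{eq:quotient} gives $q_i\le\sqrt d\,\sigma_i\rho$, so that
\[
\alpha_i\sum\nolimits_zq_i(y^{(a,z)})\le\sqrt d\,\tau_i\kappa\rho(y)\le d\kappa\,\tau_i|y|\le\frac{2d\kappa}Q\,\nu(v).
\]
Altogether, $\sum_z\alpha_iq_i(v^{(a,z)})\le\alpha_iq_i(v)+2d\kappa\nu(v)/Q$. This also holds for $i=m$, because $q_m=\|\cdot\|$. Summing over the at most $d$ cuts, we get
\[
\sum\nolimits_z\nu(v^{(a,z)})\le\Big(1+\frac1n\Big)\nu(v).
\]

\STEP{3} Iterating along $\pi$ gives $\sum_{u\in U_n(\pi)}\nu(v^u)\le(1+1/n)^n\nu(v)\le3\nu(v)$. By \eqref{eq:nu}, we have $\rho\le\sqrt d\,\nu$ and $\nu\le d^{3/2}Q^{d-1}\rho$. The lemma follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:short}}

Let $\lambda:=1/(12d^3Z)$. Let $\Wc$ be the span of all the $b^w$, and let $G$ be the closed convex hull of the vectors $\pm\lambda^{|w|}b^w$. The set $G$ is symmetric and spans $\Wc$. It is bounded because $\|b^w\|\le1$. So it is the unit ball of a norm $\rho$ on $\Wc$, and $\rho(b)\le1$. Set $\rho_b(u):=\rho(b^u)$.

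\STEP{1} The shift by one letter maps $G$ into $G/\lambda$. Lemma~\ref{lem:norms} therefore applies with $\kappa=Z/\lambda$, and for all $n\ge1$,
\begin{equation}\label{eq:growth}
\sum\nolimits_{u\in U_n(\pi)}\rho(b^u)\le(3d^2Zn/\lambda)^d=(36d^5Z^2n)^d .
\end{equation}
Together with $\rho(b)\le1$ for $n=0$, this proves (2).

\STEP{2} Every word $w$ of length $n$ belongs to some $U_n(\pi)$. For $n\ge2d$, inequality \eqref{eq:growth} gives
\[
\rho(\lambda^nb^w)\le\lambda^{n-2d}\Big(\frac n{4d}\Big)^d\le\frac12 .
\]
Indeed, the middle term equals $2^{-d}$ at $n=2d$. It is multiplied by $\lambda(1+1/n)^d\le\lambda\sqrt e<1$ when $n$ increases by one.

Now let $\phi$ be a linear form, and let $M:=\max_G|\phi|=\sup_w\lambda^{|w|}|\phi(b^w)|$. The words of length at least $2d$ contribute at most $M/2$ to this supremum. Hence $M\le\max_{|w|<2d}|\phi(b^w)|$. Since $|\phi(b^u)|\le M\rho(b^u)$, this proves (1). \qed

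\section{Regret analysis of \texttt{PLC}}\label{app:regret}

We use the following observation twice. In an accurate episode, the estimate of a candidate has error at most $2\eta$. The expression inside the absolute value in \eqref{eq:test} therefore differs by at most $2\eta+\eta+\delta\eta\le4\eta$ from $\phi(\bar b^w)$, where
\begin{equation}\label{eq:phi}
\phi:=V^\gamma-V^{\gamma'}-\sum\nolimits_\sigma c_\sigma V^\sigma .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:accurate}, estimation error}

The set of probes is fixed at the start of an episode. For a given probe, \eqref{eq:unbiased} shows that $X_j(\pi,w)-V^\pi(b_j^w)$ is a martingale difference sequence. It is bounded by $L^2P$, and its conditional variance is at most $L^2P\cdot V^\pi(b_j^w)\le L^3P$. Its average over the episode is $\widehat V(\pi,w)-V^\pi(\bar b^w)$. By Freedman's inequality (Lemma~\ref{lem:freedman}), this average exceeds $\eta$ in absolute value with probability at most
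\[
2\exp\Big(-\frac{B\eta^2}{3L^3P}\Big)\le\frac1{LKP}.
\]
A union bound over the $K$ episodes and their at most $P$ probes concludes. \qed

\subsection{Proof of Lemma~\ref{lem:closed}, planning error}

\STEP{1} Let $\gamma$ be a candidate, and let $\gamma'$ and $(c_\sigma)$ witness its redundancy. The form $\phi$ of \eqref{eq:phi} satisfies $|\phi(\bar b^w)|\le9\eta$ for all $|w|<2d$. Use Proposition~\ref{prop:short}~(1) and $0\le V^\sigma(\bar b^u)\le L\bar b(u)$. For every word $u$, we get
\begin{equation}\label{eq:replace}
V^{\gamma'}(\bar b^u)\ge V^\gamma(\bar b^u)-\epsilon(u),\qquad\text{where }\epsilon(u):=\delta L\,\bar b(u)+9\eta\,\rho_{\bar b}(u).
\end{equation}

\STEP{2} Let $F_{n,a,k}(u)$ and $F_n(u)$ be the maxima of $V^\pi(\bar b^u)$ over $\Pi(n,a,k)$ and over $\Pi(n)$. Apply \eqref{eq:replace} to the candidate built from the plans that attain $F_{n,a,k-1}(u)$ and $F_{n-1}(u(a,k))$. This gives
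\[
F_{n,a,k}(u)\ge F_{n,a,k-1}(u)+F_{n-1}(u(a,k))-\epsilon(u).
\]
Moreover $F_{n,a,0}(u)=\sum_zr(a,z)\bar b(u(a,z))$. Summing over $k$, we obtain for every action $a$:
\begin{equation}\label{eq:bellman}
F_n(u)\ge\sum\nolimits_z\Big(r(a,z)\,\bar b(u(a,z))+F_{n-1}(u(a,z))\Big)-Z\epsilon(u).
\end{equation}

\STEP{3} Let $\pi^*$ attain $V_L^*(\bar b)$. Rewards are non-negative, so we may assume that $\pi^*$ always plays $L$ actions. Unroll \eqref{eq:bellman} along the actions of $\pi^*$, and use $F_0=0$. By Proposition~\ref{prop:short}~(2),
\[
F_L(\varnothing)\ge V_L^*(\bar b)-Z\sum_{n=0}^{L-1}\sum_{u\in U_n(\pi^*)}\epsilon(u)
\ge V_L^*(\bar b)-ZL(\delta L+9\eta\Lambda)=V_L^*(\bar b)-2 .
\]
This is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:count}, number of additions}

The argument takes place in the dual of $\Vc$, which is the same in all episodes. Its dimension is $m\le d$. Let $H$ be the unit ball of the norm dual to $\|\cdot\|$. Let $G$ be the convex hull of $\eta H$ and of the forms $\pm V^\sigma$ for $\sigma\in\Pi$. The body $G$ grows with the library, and $\eta H\subseteq G\subseteq LH$.

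\STEP{1} When $\gamma$ is added to a list, we have $V^\gamma-V^{\gamma'}\notin\delta G$ for every $\gamma'$ already in that list. Otherwise \eqref{eq:phi} would hold with $\sum_\sigma|c_\sigma|\le\delta$ and $\phi\in\eta H$. Then $|\phi(\bar b^w)|\le\eta$ for all $w$, so \eqref{eq:test} would hold and $\gamma$ would be redundant.

\STEP{2} Group the additions into phases. Let $G_0$ be the value of $G$ at the start of a phase. The phase ends with the first addition $\gamma$ such that $V^\gamma\notin2dG_0$.

Consider the other additions of the phase to one given list. Their values lie in $2dG_0$. By Step 1, the translates $V^\gamma+\frac\delta2G_0$ are pairwise disjoint. Comparing volumes, there are at most $Y:=(1+4d/\delta)^d$ of them. Only $LAZ$ lists receive additions, so a phase has at most $1+LAZY$ additions.

\STEP{3} Fix a determinant on the dual space, and let $J(G):=\max\{|\det(\phi_1,\dots,\phi_m)|:\phi_i\in G\}$. If $\gamma$ ends a phase, expand $V^\gamma$ in a basis that attains $J(G_0)$. Since $V^\gamma\notin2dG_0$, some coefficient exceeds $2$ in absolute value. Replacing the corresponding basis vector by $V^\gamma$ shows that $J(G)$ at least doubles during the phase.

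We always have $\eta^mJ(H)\le J(G)\le L^mJ(H)$. So there are at most $\Phi:=\lceil1+d\log_2(L/\eta)\rceil$ phases, and at most $\Phi(1+LAZY)$ additions. The library starts with $A+1$ plans, and
\[
A+1+\Phi(1+LAZY)<2\Phi LAZY=N .
\]
The cap on $|\Pi|$ is thus never reached. Every episode that is not closed then causes an addition, so there are at most $N$ such episodes. \qed

\subsection{Proof of Lemma~\ref{lem:select}, selection error}

This is the standard analysis of multiplicative weights. Let $\xi:=1/(L^3P)$ and $x_j(\pi):=X_j(\pi,\varnothing)$, so that $0\le\xi x_j\le1/L$. Let $q_j$ be the normalized weights at block $j$. Compare the final weight of a plan $\pi$ with the final total weight, using $t-t^2\le\ln(1+t)\le t$ for $t\ge0$:
\[
\xi\Big(1-\frac1L\Big)\sum\nolimits_jx_j(\pi)\le\ln N+\xi\sum\nolimits_j\langle q_j,x_j\rangle .
\]
Since $\xi B\ge\ln N$, this gives $\frac1B\sum_j\langle q_j,x_j\rangle\ge(1-\frac1L)\max_\pi\widehat V(\pi,\varnothing)-1$.

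A block is a probe with probability at most $1/L$, and values are at most $L$. So the conditional expected reward of block $j$ is at least $\sum_\pi q_j(\pi)V^\pi(b_j)-1$. By \eqref{eq:unbiased}, this equals $\E[\langle q_j,x_j\rangle\mid\text{past}]-1$. Taking expectations concludes. \qed

\subsection{Proof of Lemma~\ref{lem:length}, length and complexity}

Let $\ell:=\ln(dAZL)$, and let $C$ denote absolute constants. Both $\log_2(L/\eta)$ and $\ln(2LKP)$ are at most $Cd\ell$. Moreover,
\[
N\le C^d\ell\,d^{d+2}AZ^{d+1}L^{2d+1},\qquad\eta^{-2}\le C^dd^{10d}Z^{4d+2}L^{2d+2}.
\]
Therefore
\[
n(d,L)\le Cd^2\ell\,L^5N^2(AZ)^{2d}\eta^{-2}\le C^d\ell^3\,d^{12d+6}A^{2d+2}Z^{8d+4}L^{6d+9},
\]
and the first claim follows from $\ell^3\le C\,dAZL$.

A plan is stored as one action and $Z$ pointers to earlier plans. An episode solves at most $LAZN^3$ linear programs, each with $\OH(N)$ variables and $\OH(P)$ constraints. The parameters $L,A,Z,N,P,K,B$ and $1/\eta$ are all at most $n(d,L)$. The running time is thus a polynomial in $n(d,L)$ of absolute degree. \qed

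\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Locks}

The hard instances use observations $(j,y)\in\{1,\dots,m\}\times\{\pm1\}$. Further observations are never emitted, and further actions duplicate existing ones.

\begin{definition}[Lock]
A \emph{lock} is a finite POMDP with an initial hidden state, an action $\mathsf{submit}$ and a function $f$ from hidden states to $[-1,1]$, such that:
\begin{itemize}
\item[(L1)] under any other action, the reward is $1/2$ and the observation is uniform, whatever the current hidden state;
\item[(L2)] under $\mathsf{submit}$ in the hidden state $s$, the index $j$ is uniform, the sign $y$ is independent of $j$ with mean $f(s)/2$, the reward is $(1+y)/2$, and the hidden state returns to the initial one.
\end{itemize}
A \emph{round} $w$ runs from the start, or from just after a $\mathsf{submit}$, up to and including the next $\mathsf{submit}$. Its \emph{signal} $f(w)$ is the conditional mean of $f(s)$ at submission, given the earlier letters of the round. Let $\Delta:=\sup_wf(w)/(4|w|)$. We further require:
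\begin{itemize}
\item[(L3)] $\Delta>0$, and some policy keeps producing rounds with $f(w)=4\Delta|w|$.
\end{itemize}
\end{definition}

Given an algorithm, let $\Pr_0$ and $\E_0$ refer to its interaction with the environment in which all observations are independent and uniform. Let $I:=\sum f(w)^2$, where the sum is over the rounds completed within $T$ steps.

\begin{lemma}\label{lem:lock}
Every lock satisfies \eqref{eq:span} with $c=1$. If $\E_0[I]\le1/4$, then the expected regret on the lock is at least $T\Delta/2-\sqrt T/8$.
\end{lemma}

\begin{proof}
\STEP{1} Let $e_n(b):=V_n^*(b)-n/2$ for a belief $b$, and let $e_n$ be its value at the initial state. The expected excess reward of a step is $0$ outside submissions, and lies in $[-1/4,1/4]$ at a submission. Hence $e_{n-1}\le e_n\le e_{n-1}+1/4$. Conditioning on the first submission gives $e_n(b)\le e_n+1/4$. Submitting at once gives $e_n(b)\ge e_{n-1}-1/4\ge e_n-1/2$. So $V_n^*$ has span at most $1$ over all beliefs.

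The sequence $\min_bV_n^*(b)$ is superadditive and $\max_bV_n^*(b)$ is subadditive. By Fekete's lemma they have a common rate $g^*$, and $ng^*$ lies between them. This proves \eqref{eq:span}. By (L3), $g^*\ge1/2+\Delta$.

\STEP{2} Let $\Pr$ be the law of the interaction with the lock. By the chain rule,
\[
\mathrm{KL}(\Pr_0\|\Pr)=\E_0\Big[\sum-\tfrac12\ln\big(1-\tfrac14f(w)^2\big)\Big]\le\frac{\E_0[I]}6\le\frac1{24}.
\]
The inequalities of Markov and Pinsker give $\Pr(I>1)\le1/4+\sqrt{1/48}<1/2$.

The expected regret is at least $\E[T\Delta-\frac14\sum f(w)]$. The quantity inside the expectation is always non-negative, by definition of $\Delta$. When $I\le1$, it is at least $T\Delta-\sqrt T/4$ by the Cauchy--Schwarz inequality. The lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pomdp}, a lock made of questions}

Let $k:=\lfloor(S-2)/2\rfloor\ge2$, $m:=\lceil8\ln(8T)\rceil$ and $\beta:=\frac18(512T)^{-1/(2k)}$. The key is a vector $\theta\in\{\pm1\}^m$.

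\STEP{1} \emph{Construction.} The hidden states are $\mathsf{open}$, $\mathsf{broken}$, and the pairs $(i,x)$ made of a level $i\in\{1,\dots,k\}$ and an expected answer $x\in\{\pm1\}$. The initial state is $(1,+1)$. We set $f=1$ on $\mathsf{open}$ and $f=0$ elsewhere.

Besides $\mathsf{submit}$, the actions are the two answers $\pm1$. An answer produces a uniform observation $(j,y)$, and leaves $\mathsf{open}$ and $\mathsf{broken}$ unchanged. From $(i,x)$, the answer $-x$ leads to $\mathsf{broken}$. The answer $x$ raises the level by one with probability $\beta$, independently of $(j,y)$. The new state is then $\mathsf{open}$ if the level exceeds $k$, and otherwise its expected answer is $y\theta_j$.

Call the first answer of a round \emph{right} if it is $+1$. Call a later answer right if it equals $y\theta_j$, where $(j,y)$ is the preceding observation. A round that starts with exactly $n$ right answers has signal
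\[
F(n):=\Pr\big(\mathrm{Bin}(n,\beta)\ge k\big)\le\binom nk\beta^k .
\]
An agent who knows $\theta$ can always answer right, so (L3) holds with $\Delta=\max_nF(n)/(4(n+1))$. The time of the $k$-th success has mean $k/\beta$, so $F(\lceil2k/\beta\rceil)\ge1/2$ by Markov's inequality. Therefore $\Delta\ge\beta/(24k)$.

\STEP{2} \emph{Information.} Draw $\theta$ uniformly, independently of a trajectory with law $\Pr_0$. Let $n_t$ be the number of initial right answers of the round that starts at time $t$, with $n_t=0$ if no round starts then.

Given the trajectory, the event $n_t\ge n$ prescribes $\theta_j$ at each of the $n-1$ indices observed from time $t$ on. These indices are independent and uniform. If $h$ of them are distinct, the event has conditional probability at most $2^{-h}$. This is also the probability that all these indices fall in a uniformly random subset $\mathcal J$ of $\{1,\dots,m\}$. By Hoeffding's inequality, $|\mathcal J|>3m/4$ has probability at most $e^{-m/8}$. Hence
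\[
\Pr(n_t\ge n)\le\E\big[(|\mathcal J|/m)^{n-1}\big]\le(3/4)^{n-1}+e^{-m/8}.
\]
The function $F$ is non-decreasing, with $F(0)=0$ and $F\le1$. Summation by parts gives
\[
\E[F(n_t)^2]\le e^{-m/8}+\beta^{2k}\sum_n\binom nk^2(3/4)^{n-1}\le e^{-m/8}+64(8\beta)^{2k}\le\frac1{4T}.
\]
The second inequality uses $\sum_n\binom nk^2x^n\le\big(\sum_n\binom nkx^{n/2}\big)^2=x^k(1-\sqrt x)^{-2k-2}$ at $x=3/4$, where $1-\sqrt x>1/8$.

\STEP{3} \emph{Conclusion.} Summing over $t$, some key $\theta$ satisfies $\E_0[I]\le1/4$. By Lemma~\ref{lem:lock}, the expected regret on that lock is at least $T\beta/(48k)-\sqrt T$. Since $k\ge2$, we have $\beta\ge T^{-1/(2k)}/40$. The theorem follows from $S-3\le2k\le S$. \qed

\subsection{Proof of Theorem~\ref{thm:rank}, a lock made of rotations}

Let $k:=\lfloor(d-1)/3\rfloor\ge1$, $m:=1$ and $\beta:=(4T)^{-1/(k+1)}$. The key is a vector $\theta\in(\mathbb Z/T\mathbb Z)^k$.

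\STEP{1} \emph{Construction.} A hidden state is either $\mathsf{broken}$ or a triple $(i,x,h)$. Here $i\in\{1,\dots,k\}$ is a level, $x$ is a sign, and $h\in\{\bot\}\cup\mathbb Z/T\mathbb Z$ is the position of a dial. The initial state is $(1,+1,\bot)$. Besides $\mathsf{submit}$, there are three actions. They leave $\mathsf{broken}$ unchanged, and their observations are independent of their transitions.
\begin{itemize}
\item $\mathsf{wait}$ adds $\theta_i$ to $h$ if $h\ne\bot$, and does nothing otherwise.
\item $\mathsf{push}$ does the same, except that $h=\bot$ becomes $h=0$ with probability $\beta$.
\item $\mathsf{next}$ leads to $\mathsf{broken}$ if $h=\bot$ or $i=k$. Otherwise it leads to $(i+1,x\zeta,\bot)$, where $\zeta$ is a random sign with mean $\cos(2\pi h/T)$.
\end{itemize}
We set $f(k,x,h)=x\cos(2\pi h/T)$ for $h\ne\bot$, and $f=0$ elsewhere.

\STEP{2} \emph{Rank.} Let $\varphi_i$ be the function of the hidden state that equals $x$ on $(i,x,\bot)$ and $0$ elsewhere. Let $\psi_i$ equal $xe^{2\pi\mathrm ih/T}$ on $(i,x,h)$ with $h\ne\bot$, and $0$ elsewhere. With $\omega_i:=e^{2\pi\mathrm i\theta_i/T}$, the one-step conditional expectations of these functions are
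\[
\begin{array}{lll}
\mathsf{wait}:&\varphi_i\mapsto\varphi_i,&\psi_i\mapsto\omega_i\psi_i,\\
\mathsf{push}:&\varphi_i\mapsto(1-\beta)\varphi_i,&\psi_i\mapsto\omega_i\psi_i+\beta\varphi_i,\\
\mathsf{next}:&\varphi_1\mapsto0,\quad\varphi_{i+1}\mapsto\mathrm{Re}\,\psi_i,&\psi_i\mapsto0 .
\end{array}
\]
The matrices of $\mathsf{submit}$ map every function to a combination of $\mathbf 1$ and $f=\mathrm{Re}\,\psi_k$. So the real span of $\mathbf 1$ and of the functions $\varphi_i$, $\mathrm{Re}\,\psi_i$, $\mathrm{Im}\,\psi_i$ is stable under all the matrices $M_{(a,z)}$. The rank is therefore at most $3k+1\le d$.

\STEP{3} \emph{Information.} The signal of a round only depends on its actions. It vanishes unless they have the form $w_1\,\mathsf{next}\,w_2\cdots\mathsf{next}\,w_k\,\mathsf{submit}$, with each $w_i$ made of $\mathsf{wait}$ and $\mathsf{push}$. In that case it equals $\prod_i\chi_i$, where
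\[
\chi_i:=\mathrm{Re}\sum\nolimits_{l\ge1}\beta(1-\beta)^{l-1}\omega_i^{t_l}
\]
and $t_l$ is the number of actions of $w_i$ that follow its $l$-th $\mathsf{push}$.

In a round completed within $T$ steps, the $t_l$ are distinct modulo $T$. For a uniform key, Parseval's identity gives $\E[\chi_i^2]\le\min(\beta,\beta^2|w_i|)$. The coordinates of the key are independent, so $\E[f(w)^2]\le\beta^{k+1}|w|$. The rounds have total length at most $T$. Hence some key satisfies $\E_0[I]\le\beta^{k+1}T=1/4$.

\STEP{4} \emph{Gain.} Fix any key, and let $n:=9k\lceil2k/\beta\rceil$. Split the unit circle into $9k$ equal arcs. One arc contains $\omega_i^t$ for at least $\lceil2k/\beta\rceil$ values of $t\in\{0,\dots,n-1\}$. Subtracting the smallest of these values, we find as many $t<n$ with $\mathrm{Re}\,\omega_i^t\ge\cos(2\pi/(9k))$.

Let $w_i$ have length $n$, and push exactly when the number of remaining actions of $w_i$ is one of these $t$. Then
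\[
\chi_i\ge(1-e^{-2k})\cos\frac{2\pi}{9k}\ge\Big(1-\frac1{4k}\Big)^2 .
\]
The resulting round has signal at least $1/2$ and length $k(n+1)\le28k^3/\beta$. So $\Delta\ge\beta/(224k^3)$. The supremum that defines $\Delta$ is attained, because signals are bounded. Since they only depend on actions, (L3) holds.

By Lemma~\ref{lem:lock}, the expected regret for the key of Step 3 is at least $T\beta/(448k^3)-\sqrt T$. Finally, $k\le d/3\le k+1$ gives $\beta\ge T^{-3/d}/2$ and $896k^3\le34d^3$. \qed

\section{Standard results}

\begin{lemma}[John's theorem, \cite{john}]\label{lem:john}
For every norm $\|\cdot\|$ on a real space of dimension $m$, there is a Euclidean norm $|\cdot|$ such that $|v|\le\|v\|\le\sqrt m\,|v|$ for all $v$.
\end{lemma}

\begin{lemma}[Freedman's inequality, \cite{freedman}]\label{lem:freedman}
Let $U_1,\dots,U_B$ be a martingale difference sequence with $|U_j|\le R$, whose conditional variances sum to at most $V$ almost surely. Then, for all $x>0$,
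\[
\Pr\Big(\Big|\sum\nolimits_jU_j\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2V+2Rx/3}\Big).
\]
\end{lemma}

\begin{lemma}[\texttt{EXP3}, {\cite[Theorem 3.1]{bubeck}}]\label{lem:exp3}
Consider $n$ rounds of a bandit problem with $D\ge2$ arms and gains in $[0,1]$, which may be random and may depend on the past. Let $\mu_j(i)$ be the conditional mean gain of arm $i$ at round $j$. For every fixed arm $i$, the expected total gain of \texttt{\upshape EXP3} is at least $\E[\sum_j\mu_j(i)]-\sqrt{2nD\ln D}$.
\end{lemma}

\end{document}
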